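# GRAPH NEURAL NETWORKS ATTAIN THE EXACT BAYES RISK IN REGULAR LATENT SPACE MODELS OF LARGE CONSTANT DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the best possible accuracy of community detection in a broad class of sparse latent space models, and shows that a graph neural network (GNN) can learn to attain it. We assume a compact latent space and a positive kernel satisfying a smoothness condition and a finite-dimensionality condition. The class contains positive stochastic block models, as well as degree-corrected, mixed-membership and logistic latent space models with bounded latent variables. The degree parameter is any constant above a threshold that depends on the kernel and the latent distribution. The labels may depend arbitrarily on the latent positions. We prove that the Bayes risk converges to an explicit functional of a belief propagation fixed point, and that a GNN of constant width and depth $O(\log n)$ comes within any fixed $\epsilon$ of it. Minimizing the empirical misclassification rate on polylogarithmically many graphs, drawn from a finite mixture of non-isomorphic models in the class, gives one network that attains the limit on every model in the mixture. The main tool is a boundary irrelevance theorem for trees with a continuum of vertex positions.

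## 1 INTRODUCTION

Community detection asks for the hidden labels of the nodes of a network. Much of its statistical theory concerns error exponents as the average degree grows. These are known for the stochastic block model (SBM) (Abbe & Sandon, 2015; Zhang & Zhou, 2016; Gao et al., 2017), for the degree-corrected block model (DCBM) (Gao et al., 2018), and for certain latent space models (LSM) (Gao et al., 2022). When the degree stays bounded, a positive fraction of the nodes must be misclassified. Optimality then means attaining that fraction exactly.

Learned algorithms offer a way to do this without specifying a model. Chen et al. (2019) train GNNs on labelled graphs and report accuracy comparable to belief propagation (BP) on sparse block models. The paper *Optimal Community Detection with Graphical Neural Networks*, cited below as OCD, is our starting point. It gives a minimax-exponent guarantee for a two-stage GNN on its training graphs, under a symmetric SBM with growing signal. Its out-of-sample bound is only polynomial in the signal strength. It leaves the DCBM and the LSM open, and its experiments show a loss of accuracy when these families are mixed in training. Baranwal et al. (2023) prove optimality of a message-passing architecture at bounded degree, but only among local rules, in a block model with node features.

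Exact optimality at bounded degree is known, for algorithms of any kind, in models with finitely many vertex classes. Mossel et al. (2016) proved it for two symmetric communities at large signal-to-noise ratio, by reducing it to a question on trees. Yu & Polyanskiy (2024) settled that question at all signal strengths. Chin & Sly (2020; 2021) and Gu & Polyanskiy (2023) treat more communities under conditions on the signal. For a continuum of latent positions, the results known to us give consistency or error rates at growing degree (Gao et al., 2022; Avrachenkov et al., 2026), or estimate the leading part of the kernel (Abbe et al., 2023). They do not identify the Bayes risk at bounded degree.

We address three questions. (i) What is the exact Bayes risk of community detection in a latent space model of bounded degree? (ii) Can a small GNN attain it? (iii) Can one trained network attain it out of sample on several different models at once?

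There are two main difficulties. First, in a block model of large degree $d$ the posterior of a node is exponentially concentrated on one block, which makes BP very stable. With continuous positions the posterior variance can be of order $1/d$, while errors arrive from about $d$ neighbours. We show that each neighbour's error is damped by the *square* of this variance, so that BP contracts by a factor of order $1/d$. Second, a spectral first stage finds the latent space only up to a random distortion, and the model may have a continuous symmetry group. Our network calibrates its own first stage on a small set of held-out nodes.

**Contributions.** All results assume Assumptions 1 and 2 below and a constant degree parameter above a model-dependent threshold.

- We prove that BP on the limiting tree forgets its boundary condition, provided that condition is informative (Theorem 1).
- We compute the limiting Bayes risk for arbitrary labels, with no identifiability assumption (Theorem 2).
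- We construct GNNs of constant width and logarithmic depth that come within any $\epsilon$ of this risk (Theorem 3). These models therefore have no statistical–computational gap in this regime.
- We show that empirical risk minimization on a finite mixture of non-isomorphic models attains the Bayes risk of each of them (Theorem 4).

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathcal S_K$ for the permutations of $[K]$. The matrix $J$ is the all-ones matrix. We use $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, and $\|\cdot\|_p$ for norms in $L^p(\mu)$.

## 2 MODEL AND ALGORITHM

### 2.1 THE LATENT SPACE SETUP

A *model* $\mathfrak m=(\mathcal X,\mu,W,d,\eta)$ consists of:

- a compact metric space $(\mathcal X,\rho)$ with a probability measure $\mu$ of full support;
- a symmetric continuous kernel with $0<W_{\min}\le W\le W_{\max}$;
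- a constant degree parameter $d>0$;
- a Borel map $\eta=(\eta_1,\dots,\eta_K)$ from $\mathcal X$ to the probability vectors on $[K]$.

The positions $X_1,\dots,X_n$ are i.i.d. from $\mu$. Given the positions, the labels and edges are independent, with

$$\sigma_i\sim\eta(X_i),\qquad A_{ij}=A_{ji}\sim \mathrm{Bernoulli}\big(dW(X_i,X_j)/n\big),\quad i<j, \tag{1}$$

and $A_{ii}=0$. Only the graph $G$, with adjacency matrix $A$, is observed. The loss is

$$\ell_0(\sigma,\hat\sigma)=\min_{\pi\in\mathcal S_K}\frac1n\sum_{i=1}^n 1\{\sigma_i\ne\pi(\hat\sigma_i)\}.$$

An *isomorphism* between two models is a homeomorphism $\gamma$ that carries $\mu$ to $\mu'$ and satisfies $d'W'(\gamma x,\gamma y)=dW(x,y)$. It need not respect the labels. Let $\Gamma$ be the group of isomorphisms of a model with itself. We write $Tf(x)=\int W(x,y)f(y)\,\mu(dy)$.

### 2.2 THE GNN FRAMEWORK

We use the architecture of Chen et al. (2019) and OCD, with only the operators $I$, $A$ and $J$. A layer maps a feature matrix $x$ with $n$ rows to

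$$[\,\mathrm{ReLU}(z),\,z\,],\qquad z=x\theta_I+Ax\theta_A+Jx\theta_J. \tag{2}$$

The initial features are a column of ones and columns of independent fair bits. The estimated label is the row-wise argmax of $K$ designated output columns. The width is the largest number of columns in a layer.

Our networks have integer weights. Multiplying the weights of a layer by a positive number does not change the output labels, so all weights can also be rescaled into $[-1,1]$.

### 2.3 A TWO-STAGE GNN SCHEME

The networks we construct execute the following scheme.

---

1. Make each node a *seed* independently with a small probability $\delta$. Let $S$ be the seeds and $U$ the other nodes. Draw a fair bit $b_v$ for each $v\in U$.
2. **First stage.** In the induced graph $G[U]$, delete the edges at nodes of high degree. Apply a polynomial of degree $O(\log n)$ in the adjacency matrix to random signs, and round. This gives each $v\in U$ a *cell* $t_v\in[M]$.
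3. Give each seed $s$ a count vector, and each $v\in U$ a *mark*:
$$N_s(t)=\sum_{v\in U}b_vA_{sv}1\{t_v=t\},\qquad \xi_v=(1-b_v)\sum_{s\in S}A_{vs}N_s .$$
4. **Second stage.** Pool the values of $N_s$ over seeds, and of $(N_s,N_{s'})$ over adjacent seeds. Use these frequencies to select one of finitely many local rules.
5. Apply the selected rule to the marked depth-$L$ neighbourhood of each $v$ in $G[U]$. Give the seeds label 1.

**Algorithm 1:** A self-calibrating two-stage GNN.

---

The scheme is specified by finitely many rational numbers and finite tables, none depending on $n$. We call this specification a *template*. A template determines one network for each $n$.

## 3 THEORETICAL RESULTS

The following assumptions hold throughout. Section 4 verifies them for the standard models.

**Assumption 1.** There are Lipschitz maps $\Psi,\Phi$ from $\mathcal X$ to a Hilbert space such that $W(x,y)=\langle\Psi(x),\Phi(y)\rangle$.

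**Assumption 2.** There are $p<\infty$ and $h\in L^2(\mu;\mathbb R^p)$ such that $\rho(x,x')\le|Th(x)-Th(x')|$ for all $x,x'$.

Assumption 2 says that finitely many expected neighbourhood sums determine a position stably. The kernel may have infinite rank.

Let $\varphi_k$ be orthonormal eigenfunctions of $T$, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Appendix A shows that there are $r$ and $L_0$ such that $|\lambda_r|>|\lambda_{r+1}|$ and

$$\rho(x,x')\le L_0\,|T\varphi(x)-T\varphi(x')|,\qquad \varphi=(\varphi_1,\dots,\varphi_r)^\top. \tag{3}$$

We fix them. Under the two assumptions, $\|W(x,\cdot)-W(x',\cdot)\|_2$ is a metric equivalent to $\rho$, and $\Gamma$ is a closed group of its isometries. Hence $\Gamma$ is compact and has a Haar probability measure $d\gamma$. See Lovász & Szegedy (2015) for the general theory of such groups.

### 3.1 BELIEF PROPAGATION ON THE LIMITING TREE

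In the limiting tree the root has position $X\sim\mu$. The children of a vertex at $x$ have positions forming a Poisson process of intensity $dW(x,y)\mu(dy)$.

A *channel* $c$ is a Markov kernel from $\mathcal X$ to a standard Borel space. The channel $c^+$ takes $x$, generates the children of a vertex at $x$, passes their positions independently through $c$, and outputs the resulting multiset. Let $c_\ell$ be the $\ell$-fold iterate of this operation. It reveals the shape of the tree to depth $\ell$, together with noisy readings of the positions at depth $\ell$. Let $\iota$ be the noiseless channel.

For $\ell\ge1$, the posterior of $X$ given the output of $c_\ell$ has a density $\nu(c_\ell)\in L^1(\mu)$, which is computed by BP. Let $\Lambda(c_\ell)$ be the law of this random density. Let $\mathcal W$ be the Wasserstein-1 distance between such laws, for the norm $\|\cdot\|_1$.

Call $c$ *$s$-informative* if some statistic $Z\in\mathbb R^r$ of its output satisfies $\mathbb E[Z\varphi(X)^\top]=I_r$ and $\mathbb E|Z|^2\le s$. The channel $\iota$ is $r$-informative. Since $s$ may be arbitrarily large, very weak channels also qualify.

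**Theorem 1.** *There is $d_1$, depending only on $(\mathcal X,\mu,W)$, such that the following holds. For each $d\ge d_1$ there is a law $\Lambda_d$, continuous in $d$ for $\mathcal W$, such that every $s$-informative channel satisfies*

$$\mathcal W\big(\Lambda(c_\ell),\Lambda_d\big)\le C_s\,d\,2^{-\ell/2},\qquad \ell\ge1.$$

*The constant $C_s$ depends only on $s$ and $(\mathcal X,\mu,W)$.*

**Remark 1.** In the limit, weak readings of distant vertices are worth as much as their exact positions. The term *boundary irrelevance*, and the strategy of comparing a channel with a degraded version of it, come from Abbe et al. (2021) and Gu & Polyanskiy (2023). The new ingredient is the contraction estimate in Lemma 7.

### 3.2 THE BAYES RISK AND ITS ATTAINMENT BY GNNS

For a law $\Lambda$ of a random density, define

$$\mathcal R(\Lambda)=\inf_{(\nu,a)}\int_\Gamma\min_{\pi\in\mathcal S_K}\mathbb E\Big[1-\int\eta_{\pi(a)}(\gamma x)\,\nu(x)\,\mu(dx)\Big]\,d\gamma . \tag{4}$$

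The infimum is over random pairs with $\nu\sim\Lambda$ and $a\in[K]$. Put $R^*(\mathfrak m)=\mathcal R(\Lambda_d)$. In the remaining theorems, $d_0\ge2d_1$ is a constant that depends only on $(\mathcal X,\mu,W)$.

**Theorem 2.** *If $d\ge d_0$, then*

$$\lim_{n\to\infty}\ \inf_{\hat\sigma}\ \mathbb E\,\ell_0(\sigma,\hat\sigma)=R^*(\mathfrak m).$$

*The infimum is over all estimators, including those that know the model and use unlimited computation.*

**Remark 2.** Suppose that every $\gamma\in\Gamma$ merely permutes the coordinates of $\eta$, as in the symmetric SBM. Then the inner minimum in (4) does not depend on $\gamma$, and

$$R^*=1-\mathbb E_{\nu\sim\Lambda_d}\max_k\int\eta_k\,\nu\,d\mu .$$

In general, the integral over $\Gamma$ accounts for symmetries that the graph cannot resolve.

**Theorem 3.** *Let $\mathfrak M$ be a finite family of pairwise non-isomorphic models, each with $d\ge d_0$ for its own $d_0$. For every $\epsilon>0$ there are a template and a constant $C$ such that the corresponding networks have width at most $C$, depth at most $C\log n$, integer weights of size at most $n^C$, and*

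$$\limsup_{n\to\infty}\ \mathbb E_{\mathfrak m}\,\ell_0(\sigma,\hat\sigma)\le R^*(\mathfrak m)+\epsilon\qquad\text{for every }\mathfrak m\in\mathfrak M .$$

**Remark 3.** Some lower bound on $d$ is expected to be necessary. With five or more communities, the SBM has a range of degrees in which recovery is possible but conjecturally not efficient (Decelle et al., 2011; Abbe & Sandon, 2018). We have not optimized $d_0$ or $C$, and $C$ grows very quickly as $\epsilon\to0$.

### 3.3 GENERALIZATION BOUNDS

Let $\omega_n\to\infty$ arbitrarily slowly, with $\omega_n\le\log n$. Let $\mathcal G_n$ be the class of networks (2) of width at most $\omega_n$, depth at most $\omega_n\log n$, and integer weights of size at most $n^{\omega_n}$. Fix an enumeration of all templates. Neither the class nor the enumeration depends on the models.

The training set consists of $N$ independent labelled graphs on $n$ nodes, each with its own random initial features. Each graph is drawn from a model in $\mathfrak M$, chosen with fixed positive probabilities. The learner sees neither the positions nor which model was chosen.

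**Theorem 4.** *Let $\mathfrak M$ be as in Theorem 3. Let $\hat f$ minimize the average of $\ell_0$ on the training set, in either of the following settings.*

*(a) The minimum is over $\mathcal G_n$, and $N/(\omega_n^4\log^2n)\to\infty$.*

*(b) The minimum is over the networks in $\mathcal G_n$ given by the first $k_n$ templates, where $k_n\to\infty$ and $\log k_n=o(N)$.*

*Then, for every $\mathfrak m\in\mathfrak M$, the risk of $\hat f$ on a fresh graph from $\mathfrak m$ converges in probability to $R^*(\mathfrak m)$.*

**Remark 4.** Training on a mixture thus has no asymptotic cost on any of its components. In (b), any $N\to\infty$ suffices if $k_n$ grows slowly enough. Exhaustive search then takes at most $k_nN$ forward passes, each using $(n+|E(G)|)\,\mathrm{polylog}(n)$ bit operations. The theorem concerns exact minimization of $\ell_0$. It makes no claim about gradient descent on the cross-entropy.

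## 4 EXAMPLES

**Proposition 5.** *Assumptions 1 and 2 hold in each of the following cases.*

*(a) $W$ has finite rank and is bounded above and below by positive constants, and positions with identical rows are merged.*

*(b) The positions $x=(b,z)\in\mathbb R\times\mathbb R^p$ have compact support, $z$ is not confined to an affine hyperplane, and $W(x,x')=\exp(b+b'+z^\top Hz')$ with $H$ symmetric and invertible.*

*(c) $\mathcal X$ is a compact Riemannian manifold, $W$ is smooth and positive, and $x\mapsto W(x,\cdot)$ is an injective immersion into $L^2(\mu)$.*

Case (a) includes every SBM and mixed-membership model with a positive connectivity matrix. It also includes their degree-corrected versions, with degree parameters in a compact subset of $(0,\infty)$.

Case (b) is the LSM with bounded latent variables. Theorems 2–4 also hold with the logistic link, which replaces an edge probability $u=O(1/n)$ by $u/(1+u)$. Indeed, the squared Hellinger distance between the two laws of a labelled graph is $O(n^2\cdot n^{-3})$.

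*Proof.* (a) Represent a position by the values of the eigenfunctions with nonzero eigenvalue, and replace $\eta$ by its conditional mean. This preserves the law of $(A,\sigma)$. Then $W(x,y)=x^\top Dy$ with $D$ diagonal and invertible, and $\int yy^\top d\mu=I$. Take $\Psi(x)=x$, $\Phi(y)=Dy$ and $h(y)=D^{-1}y$, so that $Th(x)=x$.

(b) Take $\Psi(x)=e^b(z^{\otimes k}/\sqrt{k!})_{k\ge0}$ and $\Phi(x)=e^b((Hz)^{\otimes k}/\sqrt{k!})_{k\ge0}$. With $h(x)=(1,Hz)$ we have $Th=\nabla T1$. The Hessian of $T1$ is $\int W(x,\cdot)\,hh^\top d\mu$, which is uniformly positive definite on the convex hull of $\mathcal X$. So a multiple of $h$ satisfies Assumption 2.

(c) Use a Sobolev space that embeds in $C^1(\mathcal X)$. Let $\Phi(y)=W(\cdot,y)$, and let $\Psi(x)$ represent evaluation at $x$. The quotients $(W(x,\cdot)-W(x',\cdot))/\rho(x,x')$ have compact closure in $L^2(\mu)$, since their additional limit points are derivatives in unit directions. This closure avoids $0$. Its projection to a suitable finite-dimensional subspace therefore stays away from $0$. Take for $h$ a multiple of an orthonormal basis of that subspace. $\square$

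## 5 CONCLUSION

For latent space models satisfying Assumptions 1 and 2, at any large constant degree, supervised GNNs attain the Bayes risk itself, out of sample and on finitely many non-isomorphic models at once. Our proof does not cover vanishing or unbounded kernels, such as the LSM with untruncated Gaussian positions, or degrees that grow with $n$. It would be valuable to find the smallest possible $d_0$, and to learn whether gradient-based training reaches the same risk.

## REFERENCES

- *Optimal Community Detection with Graphical Neural Networks.* Manuscript (OCD).
- E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT, 2021.
- E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.*, 2023.
- E. Abbe, C. Sandon. Community detection in general stochastic block models. FOCS, 2015.
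- E. Abbe, C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
- K. Avrachenkov, L. S. Sibemberg, A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 2007.
- Z. Chen, L. Li, J. Bruna. Supervised community detection with line graph neural networks. ICLR, 2019.
- B. Chin, A. Sly. Optimal recovery of block models with $q$ communities. arXiv:2010.10672, 2020.
- B. Chin, A. Sly. Optimal reconstruction of general sparse stochastic block models. Preprint, 2021.
- A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
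- C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.
- C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.*, 2018.
- F. Gao, Z. Ma, H. Yuan. Community detection in sparse latent space models. *JMLR*, 2022.
- Y. Gu, Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. COLT, 2023.
- H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.
- L. Lovász, B. Szegedy. The automorphism group of a graphon. *J. Algebra*, 2015.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
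- E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- N. Tremblay, G. Puy, R. Gribonval, P. Vandergheynst. Compressive spectral clustering. ICML, 2016.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.
- A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

## A PROOF OF THEOREM 1

In the appendices, $C$ denotes constants that depend only on $(\mathcal X,\mu,W)$ and the maps in the assumptions, unless stated otherwise. In particular, $C$ does not depend on $d$.

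**Proof of (3).** By Assumption 1 and Cauchy–Schwarz, there is $C_0$ such that

$$|Tf(x)-Tf(x')|\le C_0\|f\|_2\,\rho(x,x') \tag{5}$$

for all scalar or vector-valued $f$. Thus eigenfunctions with nonzero eigenvalue are Lipschitz. Since $\mu$ has full support, $Tf=0$ almost everywhere implies $Tf=0$ everywhere.

For large $r$, or for $r$ equal to the rank, we can write $h=B\varphi+h_0+e$ with $B$ a matrix, $Th_0=0$ and $\|e\|_2\le1/(2C_0)$. Since $\lambda_k\to0$, we may also require $|\lambda_r|>|\lambda_{r+1}|$. Assumption 2 and (5) give

$$\rho(x,x')\le\|B\|\,|T\varphi(x)-T\varphi(x')|+\rho(x,x')/2,$$

which proves (3).

**The BP recursion.** Pass $Y\sim\mu$ through a channel $c$. Let $o$ be the output and $P$ its law. Put

$$\hat\Phi(o)=\mathbb E[\Phi(Y)\mid o],\qquad m_o(x)=\mathbb E[W(x,Y)\mid o]=\langle\Psi(x),\hat\Phi(o)\rangle .$$

Then $W_{\min}\le m_o\le W_{\max}$, and $m_o$ is $C$-Lipschitz. Given $X=x$, the output $\{o_i\}$ of $c^+$ is a Poisson process of intensity $d\,m_o(x)P(do)$. Therefore

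$$\nu(c^+)(x)\ \propto\ e^{-dT1(x)}\prod_i m_{o_i}(x). \tag{6}$$

Let $\epsilon_0=1/(2L_0C_0)$ and $\hat\varphi(o)=\mathbb E[\varphi(Y)\mid o]$. Call $c$ *accurate* if $\mathbb E|\hat\varphi(o)-\varphi(Y)|^2\le\epsilon_0^2$.

**Lemma 6.** *If $c$ is accurate and $d\ge1$, there is an estimator $\tilde X$ based on $c^+$ with $\mathbb E\rho(\tilde X,X)^4\le C/d^2$. For large $d$, the channel $c^+$ is accurate.*

*Proof.* Put $\psi(y)=\mathbb E[\hat\varphi(o)\mid Y=y]$. Jensen's inequality gives $\|\psi-\varphi\|_2\le\epsilon_0$. By (3) and (5),

$$\rho(x,x')\le2L_0|T\psi(x)-T\psi(x')|.$$

The statistic $Z=d^{-1}\sum_i\hat\varphi(o_i)$ has conditional mean $T\psi(X)$. It is a compound Poisson sum with jumps at most $C/d$ and rate at most $Cd$. Its conditional second and fourth cumulants are thus at most $C/d$ and $C/d^3$, so $\mathbb E|Z-T\psi(X)|^4\le C/d^2$.

Let $\tilde X$ be a measurable minimizer of $|Z-T\psi(\cdot)|$. Then $\rho(\tilde X,X)\le4L_0|Z-T\psi(X)|$, which proves the first claim. The second follows because $\varphi$ is Lipschitz. $\square$

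Say that $c'$ *refines* $c$ if the output $o$ of $c$ is a function of the output $o'$ of $c'$. In that case $c'^+$ refines $c^+$. Define

$$\Delta(c',c)=\mathbb E|\zeta|^2,\qquad \zeta=\mathbb E[\Phi(Y)\mid o']-\mathbb E[\Phi(Y)\mid o].$$

**Lemma 7.** *If $c$ is accurate, $c'$ refines $c$, and $d\ge2$, then*

$$\Delta(c'^+,c^+)\le\frac Cd\,\Delta(c',c),\qquad \mathbb E\|\nu(c'^+)-\nu(c^+)\|_1\le Cd\,\Delta(c',c)^{1/2}.$$

*Proof.* Let $P'$ be the law of $o'$. Write $m=m_o$ and $m'=m_{o'}$, and put

$$u(x)=\frac{m'(x)}{m(x)}=1+\frac{\langle\Psi(x),\zeta\rangle}{m(x)}.$$

Then $u\ge W_{\min}/W_{\max}$ and $\sup|\log u|\le C|\zeta|$. The function $u$ is also $C|\zeta|$-Lipschitz.

By (6), $\nu(c'^+)\propto\nu(c^+)\prod_iu_i$. Multiplying a density by a function with values in $[e^{-a},e^a]$ and renormalizing moves it by at most $\min(2,e^{2a}-1)\le4a$ in $L^1$. So the distance between the two posteriors is at most $C\sum_i|\zeta_i|$. The points $o_i'$ have intensity at most $dW_{\max}P'$, which gives the second bound.

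For the first bound, take an integer $q\ge d$ and colour the children independently and uniformly from $[q]$. Let $\mathcal F_j$ reveal all colours, all outputs $o$, and the outputs $o'$ of children with colour at most $j$. The colours carry no information about $X$. Orthogonality of martingale increments therefore gives

$$\Delta(c'^+,c^+)=\sum_{j=1}^q\mathbb E|D_j|^2,\qquad D_j=\mathbb E[\Phi(X)\mid\mathcal F_j]-\mathbb E[\Phi(X)\mid\mathcal F_{j-1}].$$

Fix $j$. Let $\mathcal O$ be the part of $\mathcal F_j$ that concerns the other colours. Let $\alpha_0$ be the posterior of $X$ given $\mathcal O$, and put

$$V=\iint\rho(x,x')^2\,\alpha_0(dx)\,\alpha_0(dx').$$

The data $\mathcal O$ contain the output of $c^+$ with degree parameter $d(1-1/q)\ge d/2$. With $\tilde X$ from Lemma 6, we have $V\le4\,\mathbb E[\rho(\tilde X,X)^2\mid\mathcal O]$. Hence

$$\mathbb EV^2\le C/d^2. \tag{7}$$

If colour $j$ has no child, then $D_j=0$. The event that it has at least two children contributes at most $Cd^2/q^2$ to $\mathbb E|D_j|^2$.

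Suppose it has exactly one child. The posterior given $\mathcal F_{j-1}$ is then $\alpha\propto e^{-dT1/q}\,m\,\alpha_0$, and $\alpha\le C\alpha_0$. The posterior given $\mathcal F_j$ is proportional to $u\alpha$. Thus

$$D_j=\frac{\iint(\Phi(x)-\Phi(x'))(u(x)-u(x'))\,\alpha(dx)\,\alpha(dx')}{2\int u\,d\alpha},\qquad |D_j|\le C|\zeta|V .$$

Given $X$ and $\mathcal O$, the sub-probability law of this single output is at most $(dW_{\max}/q)P'$. This case therefore contributes at most $C(d/q)\,\mathbb EV^2\,\Delta(c',c)$.

Sum over $j$ and use (7) to get

$$\Delta(c'^+,c^+)\le(C/d)\,\Delta(c',c)+Cd^2/q.$$

Let $q\to\infty$. $\square$

The next lemma is the linear amplification of Kesten & Stigum (1966).

**Lemma 8.** *There is a threshold for $d$, independent of $s$, above which the following holds. For every $s$ there is $k_0(s)$ such that $c_{k_0(s)}$ is accurate for every $s$-informative channel $c$.*

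*Proof.* Fix $a\in[r]$. Let $Z_k$ be $(d\lambda_a)^{-k}$ times the sum, over the vertices at depth $k$, of the $a$th coordinate of the informative statistic. Put $f_k(x)=\mathbb E[Z_k\mid X=x]$ and $v_k=\mathbb E\operatorname{Var}(Z_k\mid X)$.

We have $f_{k+1}=Tf_k/\lambda_a$, and $f_0-\varphi_a$ is orthogonal to $\varphi_1,\dots,\varphi_r$. Hence

$$\|f_k-\varphi_a\|_2\le\sqrt s\,|\lambda_{r+1}/\lambda_r|^k.$$

The variance formula for Poisson sums gives $v_0\le s$ and

$$v_{k+1}\le\kappa\,(v_k+\|f_k\|_2^2),\qquad \kappa=\frac{W_{\max}}{d\lambda_r^2}.$$

Take $d$ so large that $\kappa\le\kappa_0:=\min\{1/2,\epsilon_0^2/(4r)\}$. Then $\mathbb E(Z_k-\varphi_a(X))^2=v_k+\|f_k-\varphi_a\|_2^2$ is at most $4\kappa_0$ for all $k$ beyond some $k_0(s)$. Sum over $a$, and use the optimality of the conditional mean. $\square$

**Completion of the proof.** Choose $d_1$ so that the three lemmas apply and the factor $C/d$ in Lemma 7 is at most $1/2$.

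Let $c$ be accurate, and let $c'$ output both the input and the output of $c$. Then $c'_\ell$ gives the same posterior as $\iota_\ell$. Every $c_\ell$ is accurate by Lemma 6, so Lemma 7 gives $\Delta(c'_\ell,c_\ell)\le C2^{-\ell}$. Its second bound then gives

$$\mathcal W\big(\Lambda(\iota_\ell),\Lambda(c_\ell)\big)\le Cd\,2^{-\ell/2},\qquad\ell\ge1. \tag{8}$$

Taking $c=\iota_k$ shows that $\Lambda(\iota_\ell)$ is a Cauchy sequence. Its limit $\Lambda_d$ satisfies $\mathcal W(\Lambda(\iota_\ell),\Lambda_d)\le Cd\,2^{-\ell/2}$. For an $s$-informative channel, apply (8) to $c_{k_0(s)}$. Together with the trivial bound $\mathcal W\le2$ for $\ell\le k_0(s)$, this proves the stated estimate.

Finally, fix $\ell$. Trees with parameters $d$ and $d'$ can be coupled to agree to depth $\ell$ with probability tending to one as $d'\to d$. On a fixed finite tree, (6) is continuous in $d$. So $\Lambda(\iota_\ell)$ is continuous in $d$, and so is its locally uniform limit $\Lambda_d$. $\square$

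## B PROOF OF THEOREM 2

Theorem 3, applied to a single model, gives the upper bound. We prove the lower bound after recording three facts.

**Local convergence.** For fixed $\ell$, the depth-$\ell$ neighbourhoods of two fixed nodes, with their positions, converge in total variation to two independent limiting trees cut at depth $\ell$. This is the standard breadth-first coupling for a bounded kernel (see Bollobás et al., 2007). By Chebyshev's inequality, the node average of any bounded measurable function of the neighbourhood converges in probability to its expectation on the tree.

**Symmetrization.** For each $\gamma\in\Gamma$, the pair $(A,(\gamma X_i)_i)$ has the same law as $(A,(X_i)_i)$. The labels are independent given the positions and the graph. Hence, uniformly over estimators,

$$\mathbb E\,\ell_0(\sigma,\hat\sigma)=\int_\Gamma\mathbb E\min_\pi\frac1n\sum_i\big(1-\eta_{\pi(\hat\sigma_i)}(\gamma X_i)\big)\,d\gamma+O(K!/\sqrt n). \tag{9}$$

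**Continuity of $\mathcal R$.** Gluing a pair $(\nu,a)$ to a coupling $(\nu,\nu')$ shows that

$$|\mathcal R(\Lambda)-\mathcal R(\Lambda')|\le\mathcal W(\Lambda,\Lambda'). \tag{10}$$

**The lower bound.** It suffices to consider deterministic estimators. We use the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

Let $\mathcal I_t$ reveal $A$, together with the indices and positions of $t$ independent uniform nodes. For $f,f':\mathcal X\to[0,1]$, Cauchy–Schwarz gives

$$\mathbb E\big[\operatorname{Var}(f(X_i)\mid\mathcal I_t)-\operatorname{Var}(f(X_i)\mid\mathcal I_{t+1})\big]\ge\frac1n\sum_j\mathbb E\operatorname{Cov}\big(f(X_i),f'(X_j)\mid\mathcal I_t\big)^2 .$$

Fix an integer $q$. Choose $t$ uniformly from $\{0,\dots,q-1\}$, and let $\mathcal I$ reveal $t$ and $\mathcal I_t$. Telescoping gives

$$\frac1{n^2}\sum_{i,j}\mathbb E\operatorname{Cov}\big(f(X_i),f'(X_j)\mid\mathcal I\big)^2\le\frac1q.$$

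The estimator is $\mathcal I$-measurable. For each $\gamma$ and $\pi$, the average over $i$ in (9) therefore has expected conditional variance at most $K^2q^{-1/2}$. Replacing these averages by their conditional means given $\mathcal I$ costs at most $K!\,Kq^{-1/4}$.

Fix $\ell\ge1$. Let $\tilde\nu_i$ be the posterior of $X_i$ given $\mathcal I$ and the positions of all nodes at distance at least $\ell$ from $i$. By the tower property, we may replace $\eta_k(\gamma X_i)$ by $\int\eta_k(\gamma x)\,\tilde\nu_i(dx)$ in the conditional means.

Let $\nu_i$ be the density that the formula for $\nu(\iota_\ell)$ assigns to the depth-$\ell$ neighbourhood of $i$. If that neighbourhood is not a tree, put $\nu_i=1$. We claim that the expected total variation distance between $\tilde\nu_i$ and $\nu_i\mu$ tends to zero.

Up to an event of arbitrarily small probability, the neighbourhood is a tree of bounded size with no pinned node. The conditional density of its interior positions $(x_v)$ is then proportional to the product of $W$ over its edges, times the non-edge factors. For each interior $v$, the non-edge factors multiply to

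$$\exp\Big(-\frac dn\sum_jW(x_v,X_j)+O(1/n)\Big)=(1+o_{\mathbb P}(1))\,e^{-dT1(x_v)}.$$

This holds uniformly in $x_v$, by the uniform law of large numbers for the continuous kernel $W$. The conditional density thus agrees with the one on the limiting tree up to a factor $1+o_{\mathbb P}(1)$, which proves the claim.

Let $I$ be a uniform node, and let $\hat\Lambda$ be the conditional law of $\nu_I$ given $\mathcal I$. Conditionally on $\mathcal I$, the pair $(\nu_I,\hat\sigma_I)$ is admissible in the definition of $\mathcal R(\hat\Lambda)$. Hence

$$\mathbb E\,\ell_0(\sigma,\hat\sigma)\ge\mathbb E\,\mathcal R(\hat\Lambda)-K!\,Kq^{-1/4}-o(1).$$

By local convergence, the empirical law of the $\nu_i$ converges weakly in probability to $\Lambda(\iota_\ell)$. The set of densities is separable and bounded in $L^1(\mu)$, so the convergence also holds in $\mathcal W$. The law $\hat\Lambda$ is the conditional mean of this empirical law, so convexity gives $\mathbb E\,\mathcal W(\hat\Lambda,\Lambda(\iota_\ell))\to0$.

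Apply (10). Then let $n\to\infty$, $q\to\infty$ and $\ell\to\infty$, in this order, and use Theorem 1. $\square$

## C PROOF OF THEOREM 3

Fix $\epsilon\in(0,1/2)$. By Theorem 1, we can choose $\delta=2^{-k}\le\epsilon$ such that

$$\mathcal W(\Lambda_{(1-\delta)d},\Lambda_d)\le\epsilon \tag{11}$$

for every model in $\mathfrak M$. Put $n'=|U|$, so that $n'/n\to1-\delta$ in probability. The local limit of $G[U]$ is the tree with parameter $(1-\delta)d\ge d_1$.

### C.1 THE FIRST STAGE

We filter random signals, as in Tremblay et al. (2016). We use the following consequence of Le et al. (2017, Theorem 2.1 and Remark 2.2). Suppose that a graph on $n'$ nodes has independent edges, with probabilities at most $D/n'$, where $D\ge1$. Delete all edges at nodes of degree greater than $2D$. With probability tending to one, the resulting adjacency matrix is within $C\sqrt D$ of the expected original adjacency matrix in operator norm, where $C$ is absolute.

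**Lemma 9.** *For large $d$, the first stage can be chosen, with finitely many cells, so that the following holds with probability at least $1-\epsilon-o(1)$. There is a map $\beta$ from cells to $\mathbb R^r$, with $|\beta|\le\sup|\varphi|$, such that*

$$\frac1{n'}\sum_{v\in U}|\beta(t_v)-\varphi(X_v)|^2\le\frac Cd .$$

*Neither $C$ nor the threshold for $d$ depends on $\epsilon$ or $\delta$.*

*Proof.* Let $\tilde A$ be the trimmed adjacency matrix of $G[U]$, with $D=\lceil dW_{\max}\rceil$. Put

$$\hat A=\tilde A/\lceil(1-\delta)d\rceil,\qquad P=\big(W(X_u,X_v)/n'\big)_{u,v\in U},\qquad f_k=\big(\varphi_k(X_v)/\sqrt{n'}\big)_{v\in U}.$$

By the quoted result and Chebyshev's inequality, with probability tending to one,

$$\|\hat A-P\|\le C/\sqrt d,\qquad |f_k|\le2,\qquad |(\hat A-\lambda_k)f_k|\le C/\sqrt d\quad(k\le r).$$

We work on this event. Since $\|P\|_F\le W_{\max}$, for large $d$ we have $\|\hat A\|\le b:=\lceil W_{\max}\rceil+1$. By Weyl's inequality, at most $C$ eigenvalues of $\hat A$ exceed $|\lambda_r|/4$ in absolute value.

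Choose a rational $a$ strictly between $\lambda_r^2/(16b^2)$ and $\lambda_r^2/(4b^2)$. Let $p$ be the polynomial given on $[-b,b]$ by

$$p(x)=\mathbb P\big(\mathrm{Bin}(j,x^2/b^2)\ge aj\big).$$

It takes values in $[0,1]$ there. Take $j=\lceil C\log n\rceil$ with $C$ a large integer. Hoeffding's inequality gives $p\le1/n$ for $|x|\le|\lambda_r|/4$, and $p\ge1-1/n$ for $|\lambda_r|/2\le|x|\le b$.

For $\Pi=p(\hat A)$ it follows that $\|\Pi\|_F^2\le C$. Splitting the spectrum of $\hat A$ at $|x|=|\lambda_r|/2$ also gives

$$|f_k-\Pi f_k|\le\frac2{|\lambda_r|}\,|(\hat A-\lambda_k)f_k|+\frac2n\le\frac C{\sqrt d}.$$

Let $\Omega$ be an $n'\times w$ matrix of independent signs. Put $V=\Pi\Omega$ and $y_k=\Omega^\top f_k/w$. Averaging over $\Omega$ gives

$$\mathbb E|Vy_k-\Pi f_k|^2\le\frac{2\|\Pi\|_F^2|f_k|^2}w,\qquad \mathbb E|y_k|^2\le\frac4w,\qquad \mathbb E\|V\|_F^2\le Cw .$$

Choose $w$ large in terms of $\epsilon$ and $d$, and let $y=(y_1,\dots,y_r)$. By Markov's inequality, with probability at least $1-\epsilon$,

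$$\frac1{n'}\sum_{v\in U}\big|\sqrt{n'}\,y^\top V_v-\varphi(X_v)\big|^2\le\frac Cd,\qquad\|y\|_F\le1,\qquad\|V\|_F^2\le\frac{Cw}\epsilon ,$$

where $V_v\in\mathbb R^w$ is row $v$ of $V$.

Partition a large box in $\mathbb R^w$ into rational cubes of diameter at most $d^{-1/2}$. Let $t_v$ be the cube containing $\sqrt n\,V_v$, with one extra cell for the outside of the box. The bound on $\|V\|_F$ lets us choose the box, independently of $n$, so that at most a fraction $1/d$ of the nodes fall outside.

For a cube with centre $z$, let $\beta$ be the projection of $\sqrt{n'/n}\;y^\top z$ onto the ball of radius $\sup|\varphi|$. For the extra cell, let $\beta=0$. This proves the lemma. $\square$

We run this stage once for each model in $\mathfrak M$, and let $t_v\in[M]$ be the tuple of the resulting cells. Lemma 9 then holds for whichever model generated the graph.

### C.2 THE LAW OF THE MARKS

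Let $\mathcal A$ be generated by $U$, the positions in $U$, the graph $G[U]$ and the signs $\Omega$. Define the $\mathcal A$-measurable function $g^{(n)}:\mathcal X\to\mathbb R^M$ by

$$g^{(n)}_t(x)=\frac d{2n}\sum_{v\in U:\ t_v=t}W(x,X_v).$$

It lies in the compact set $\mathcal B$ of maps $\mathcal X\to[0,dW_{\max}]^M$ whose coordinates are $Cd$-Lipschitz. All distances on $\mathcal B$ are in the supremum norm.

Let $\mathcal K\subset\mathcal B$ consist of those $g$ for which there is an $r\times M$ matrix $B$, with entries bounded by $\sup|\varphi|$, such that $e=Bg-T\varphi$ satisfies

$$\sup|e|\le|\lambda_r|/2,\qquad\mathrm{Lip}(e)\le1/(2L_0). \tag{12}$$

The set $\mathcal K$ is compact. By (3) and (12), every $g\in\mathcal K$ is injective.

On the event of Lemma 9, take $B$ with columns $2n\beta(t)/(dn')$. Its entries obey the required bound when $d$ is large. Then $e_k(x)=\langle\Psi(x),E_k\rangle$, where

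$$E_k=\frac1{n'}\sum_{v\in U}\beta_k(t_v)\Phi(X_v)-\int\varphi_k\Phi\,d\mu .$$

Lemma 9 and the law of large numbers give $|E_k|\le C/\sqrt d+o_{\mathbb P}(1)$. We now fix $d_0\ge2d_1$ large enough for Lemma 9 and for these bounds to imply (12). This choice does not depend on $\epsilon$, and

$$\mathbb P(g^{(n)}\in\mathcal K)\ge1-\epsilon-o(1). \tag{13}$$

For $g\in\mathcal B$, define a channel $c^g$ as follows. On input $x$ it outputs $0$ with probability $1/2$. Otherwise it draws a Poisson process of intensity $\delta dW(x,y)\mu(dy)$. For each point $y$ it draws a vector of independent Poisson variables with means $g(y)$, and it outputs the sum of these vectors. Coupling the Poisson variables shows that $g\mapsto c^g(\cdot\mid x)$ is Lipschitz in total variation, uniformly in $x$.

Condition on $\mathcal A$. The bits, the positions of the seeds, and the edges at the seeds have not yet been used. The edges that enter the count vectors are disjoint from those that carry the marks. Starting from a fixed number of nodes, expose their seed neighbours, and then the neighbours counted by those seeds. The probability of meeting any node twice is $O(1/n)$. Poisson approximation gives two conclusions, with total variation error $o(1)$ uniformly in the nodes chosen.

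- Given their positions, any fixed number of seeds have independent Poisson count vectors with means $g^{(n)}(X_s)$.
- Any fixed number of nodes in $U$ have independent marks with laws $c^{g^{(n)}}(\cdot\mid X_v)$.

Write $\mathbb E_g$ for expectation on the tree with parameter $(1-\delta)d$ and marks from $c^g$. Let $F$ be a bounded measurable function of a depth-$L$ neighbourhood with its positions and marks. Then

$$\frac1{n'}\sum_{v\in U}F(v)-\mathbb E_{g^{(n)}}F\to0\quad\text{in probability.} \tag{14}$$

To see this, discard neighbourhoods above a large fixed size. Almost all pairs of the remaining neighbourhoods are disjoint, so the conditional variance of the average tends to zero. Its conditional mean is, up to $o(1)$, the node average of $F$ integrated over marks from $c^{g^{(n)}}$. For each fixed $g$, this average converges to $\mathbb E_gF$ by local convergence. The convergence is uniform over the compact set $\mathcal B$ by Lipschitz continuity in $g$. This proves (14).

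**Lemma 10.** *There is $s<\infty$ such that $c^g$ is $s$-informative for every $g\in\mathcal K$.*

*Proof.* The mark $\xi$ has conditional mean $(\delta d/2)\,Tg(X)$. With $D_\lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$,

$$\mathbb E[B\xi\,\varphi(X)^\top]=\frac{\delta d}2\Big(D_\lambda+\int e\,\varphi^\top d\mu\Big)D_\lambda .$$

By (12), the integral has operator norm at most $|\lambda_r|/2$. The matrix is therefore invertible, with a uniformly bounded inverse. Apply that inverse to $B\xi$, whose second moment is uniformly bounded. $\square$

### C.3 THE LOCAL RULES

A *rule* $F$ maps marked depth-$L$ trees, without positions, to $[K]$. Define

$$\mathcal L(g,F)=\int_\Gamma\min_\pi\mathbb E_g\big[1-\eta_{\pi(F)}(\gamma X)\big]\,d\gamma .$$

By Theorem 1, Lemma 10 and (11), there is one depth $L$ such that $\mathcal W(\Lambda(c^g_L),\Lambda_d)\le2\epsilon$ for every model and every $g$ in its set $\mathcal K$. Here $c^g_L$ is formed with parameter $(1-\delta)d$.

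By (10), for each such $g$ there is a randomized function of the posterior whose value in (4) is at most $R^*+3\epsilon$. The objective is concave under mixing of rules. Hence some fixed value of the randomness gives a deterministic rule that does at least as well.

Choose an integer $H$ as follows. Say that a tree *overflows* if a vertex of depth less than $L$ has degree above $H$, or if a mark has an entry above $H$. Take $H$ so large that this has probability at most $\epsilon$, uniformly in $g$ and the model. Change the rule to output 1 on overflow. We obtain a finite table $F_g$ with

$$\mathcal L(g,F_g)\le R^*+4\epsilon . \tag{15}$$

We need two properties of $\mathcal L$. First, $\mathcal L(g,F)$ is Lipschitz in $g$, uniformly in $F$, because the expected number of marks is finite. Choose $\epsilon'$ so that changing $g$ by at most $\epsilon'$ changes $\mathcal L$ by at most $\epsilon$. Second,

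$$\mathcal L(g\circ\gamma_0,F)=\mathcal L(g,F)\qquad(\gamma_0\in\Gamma). \tag{16}$$

Indeed, applying $\gamma_0$ to all positions turns the tree with channel $c^{g\circ\gamma_0}$ into the tree with channel $c^g$. Equation (16) then follows from invariance of Haar measure.

### C.4 CALIBRATION

For $a,a'\in\mathbb N^M$, let $\mathrm{Poi}_z(a)$ be the probability of $a$ under independent Poisson variables with means $z$. The *statistics* of $g$ are

$$p_g(a)=\int\mathrm{Poi}_{g(x)}(a)\,\mu(dx),$$

$$q_g(a,a')=d\iint W(x,y)\,\mathrm{Poi}_{g(x)}(a)\,\mathrm{Poi}_{g(y)}(a')\,\mu(dx)\,\mu(dy).$$

They are continuous in $g$. Their empirical versions are

$$\frac1{\delta n}\sum_{s\in S}1\{N_s=a\},\qquad\frac1{\delta^2n}\sum_{s,s'\in S}A_{ss'}1\{N_s=a,\ N_{s'}=a'\}.$$

Given the positions, the edges between seeds are independent of the count vectors. By Section C.2 and Chebyshev's inequality, each empirical statistic differs from that of $g^{(n)}$ by $o_{\mathbb P}(1)$.

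**Lemma 11.** *There are an integer $Q$ and a rational $\tau>0$ with the following property. Let $g$ and $g'$ belong to the sets $\mathcal K$ of two models in $\mathfrak M$. If their statistics agree within $2\tau$ for all $a,a'\in\{0,\dots,Q\}^M$, then the models coincide, and $g$ is within $\epsilon'$ of $g'\circ\gamma$ for some $\gamma\in\Gamma$.*

*Proof.* Suppose first that all statistics agree exactly. The factorial moments of a Poisson mixture are the moments of its mixing measure. They determine that measure when it has compact support. Thus $g$ and $g'$ push $\mu$ and $\mu'$ forward to the same measure. They also push $dW\,\mu\otimes\mu$ and $d'W'\,\mu'\otimes\mu'$ forward to the same measure.

Both maps are continuous and injective, and both measures have full support. So the two maps are homeomorphisms onto the same set, and $\gamma=g'^{-1}\circ g$ carries $\mu$ to $\mu'$. Moreover $d'W'(\gamma x,\gamma y)=dW(x,y)$ almost everywhere, hence everywhere by continuity. Thus $\gamma$ is an isomorphism. The models therefore coincide, and $g=g'\circ\gamma$.

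If the lemma failed, take counterexamples with $Q\to\infty$ and $\tau\to0$. Since $\mathfrak M$ is finite and each $\mathcal K$ is compact, a subsequence converges to a pair with identical statistics. The preceding argument gives a contradiction. $\square$

In what follows, statistics are compared on $\{0,\dots,Q\}^M$. By compactness, choose finitely many candidates $g_j$ from the sets $\mathcal K$, such that the statistics of every element of these sets are within $\tau/4$ of those of a candidate. Round the candidates' statistics to rationals with error at most $\tau/4$.

The network selects the first candidate $g_{\hat\jmath}$ whose rounded statistics are within $\tau$ of the empirical ones. If none qualifies, it selects the first candidate. It then applies the rule $F_{g_{\hat\jmath}}$.

By (13), with probability at least $1-\epsilon-o(1)$, we have $g^{(n)}\in\mathcal K$ and the empirical statistics are within $\tau/4$ of those of $g^{(n)}$. On this event some candidate qualifies, and the selected one satisfies the hypothesis of Lemma 11 with $g^{(n)}$. By (15), (16) and the choice of $\epsilon'$,

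$$\mathcal L\big(g^{(n)},F_{g_{\hat\jmath}}\big)\le R^*(\mathfrak m)+5\epsilon .$$

For each $\gamma$, apply (14) simultaneously to the finitely many functions $1-\eta_{\pi(F_{g_j})}(\gamma X)$. Insert the result in (9), and integrate over $\gamma$ by dominated convergence. The seeds contribute at most $\delta+o(1)$. We conclude that

$$\mathbb E_{\mathfrak m}\ell_0(\sigma,\hat\sigma)\le\mathbb E\,\mathcal L\big(g^{(n)},F_{g_{\hat\jmath}}\big)+\delta+o(1)\le R^*(\mathfrak m)+7\epsilon+o(1).$$

Replacing $\epsilon$ by $\epsilon/7$ gives the required risk bound.

### C.5 REALIZATION AS A GNN

Constants in this subsection may depend on the template. All features are integers, and the linear half of (2) carries them between layers. One layer computes linear combinations, neighbour sums and global sums. For integers $z,k$, a bit $b$, and $Y\ge|z|$, we have the exact identities

$$1\{z\ge k\}=\mathrm{ReLU}(z-k+1)-\mathrm{ReLU}(z-k),$$

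$$bz=\mathrm{ReLU}\big(z+Y(b-1)\big)-\mathrm{ReLU}\big(-z+Y(b-1)\big).$$

Thresholds give conjunctions, and hence any function of boundedly many bits, in bounded depth and width. These operations compute the seed indicator, the trimming, the count vectors and the marks. They also compute the empirical statistics, up to normalization, and the selected index.

Multiplication by $\tilde A$ is a neighbour sum between two masks. After multiplication by $(b\lceil(1-\delta)d\rceil)^{2j}$, with $b$ and $j$ as in Lemma 9, the filter is a polynomial in $\tilde A$ of degree at most $2j=O(\log n)$. Its coefficients are integers of size $n^{O(1)}$. Horner's scheme evaluates it in depth $O(\log n)$ and bounded width. The trimmed degrees are bounded, so all intermediate values are $n^{O(1)}$. The cells are then found by integer thresholds of size $n^{O(1)}$.

It remains to read the marked neighbourhood using node features only. We use colour refinement, as in Xu et al. (2019). Let $\chi_0(v)=\xi_v$. Let $\chi_{k+1}(v)$ consist of $\chi_k(v)$ and the multiset of the values $\chi_k(u)$ over neighbours $u$ in $G[U]$. Use a special overflow colour when a mark entry or a degree exceeds $H$, and propagate it to neighbours at each step. There are boundedly many colours, so each step takes bounded depth and width in one-hot encoding.

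Without overflow, $\chi_k(v)$ determines the marked tree of non-backtracking walks of length at most $k$ from $v$. Likewise, for adjacent $u$ and $v$, the pair $(\chi_k(u),\chi_k(v))$ determines the corresponding tree at $u$ with the branch through $v$ removed. Both statements follow by induction on $k$:

- $\chi_k(v)$ lists the pairs $(\chi_{k-1}(u),\chi_{k-1}(v))$, and these give the branches at $v$.
- The branch to be removed from the tree at $u$ is determined by $(\chi_{k-1}(v),\chi_{k-1}(u))$.

When the depth-$L$ neighbourhood of $v$ is a tree, $\chi_L(v)$ therefore determines it or reports overflow. A final table, indexed by $\chi_L(v)$ and $\hat\jmath$, outputs the label. The network has bounded width, depth $O(\log n)$ and integer weights of size $n^{O(1)}$. $\square$

## D PROOF OF THEOREM 4

Let $\mathcal H_n$ be the class being searched. In case (a), a network has $O(\omega_n^3\log n)$ weights, each with at most $3n^{\omega_n}$ possible values. Hence $\log|\mathcal H_n|=O(\omega_n^4\log^2n)$. In case (b), $|\mathcal H_n|\le k_n$. In both cases $\log|\mathcal H_n|=o(N)$.

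The loss lies in $[0,1]$. Hoeffding's inequality and a union bound show that the empirical and population risks differ by $o_{\mathbb P}(1)$, uniformly over $\mathcal H_n$.

Write $R_{\mathfrak m}(f)$ for the risk of a network under $\mathfrak m$, and $\alpha_{\mathfrak m}>0$ for the mixture weights. For each fixed $\epsilon$, the network of Theorem 3 belongs to $\mathcal H_n$ for all large $n$. Therefore

$$\sum_{\mathfrak m\in\mathfrak M}\alpha_{\mathfrak m}\big(R_{\mathfrak m}(\hat f)-R^*(\mathfrak m)\big)\le\epsilon+o_{\mathbb P}(1).$$

By Theorem 2, each difference in this sum is at least $-o(1)$, uniformly over networks. Since $\epsilon$ is arbitrary and the weights are positive, each difference tends to zero in probability. $\square$
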